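# Variational Autoencoders and Nonlinear ICA: Identifiability Without a True Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for deep latent-variable models compare two models that define the same distribution. They apply to learning when the data come from the model and are fitted exactly. For other data, they leave open whether two optimal fits have related latent variables. We prove that they do. Consider a variational autoencoder (VAE) or flow whose factorial exponential-family prior depends on a label, and whose encoder does not see the label. For any architecture and almost every data distribution, all maximizers of the objective have the same expected sufficient statistics up to an affine map. This needs no more label values than the classical theorem, and no generative assumption, injectivity or exact posterior. The usual variability assumption becomes a conclusion, and the result also covers softmax classifiers. The affine map reduces to a permutation of components for flows, and for stochastic encoders given more label values. With Gaussian priors and unlimited capacity, every maximizing sequence converges, up to order and scale, to one encoder, which is an optimal transport map of the Bayes classifier. For data close to a nonlinear ICA model, near-optimal fits are close to the true sources. Both restrictions are needed: exceptional distributions exist, and an encoder that sees the label can lose the sources even when the model is true.

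## 1 INTRODUCTION

The identifiable VAE (iVAE) of Khemakhem et al. (2020) joined VAEs (Kingma and Welling, 2014) to nonlinear independent component analysis, or ICA (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019). Its prior is factorial given an observed auxiliary variable. If this prior varies enough, two models with the same distribution of observations have the same latent variables, up to simple transformations.

The practical hope behind this theorem is that the learned latent variables are a property of the data and not of the training run. But real data are not generated by an iVAE, and the variational bound is not the likelihood. Two runs can then reach the same optimal value with different distributions, and the theorem cannot compare them. Its variability assumption also refers to a true prior, which no longer exists.

Later theory has widened the class of identifiable models considerably (Roeder et al., 2021; Kivva et al., 2022; Yi et al., 2026), while still starting from equal distributions. Robustness results treat nearly correct assumptions (Buchholz and Schölkopf, 2024), or models whose outputs are already known to be close (Nielsen et al., 2025, 2026). Nelson et al. (2026) formulate identifiability for the set of optimal models, as we do, but rely on a sufficiently rich model class or on identifiable outputs. The classical theory of misspecified likelihood assumes that the optimum is unique (White, 1982).

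Here we show that the iVAE does not need a true model. Its optimum is identifiable for almost every data distribution, however poor the fit and whatever the networks. The main step is to show that an optimal prior automatically uses every direction of the learned features. We then determine what is learned with unlimited capacity, and show that it approaches the true sources when these nearly exist. We make one change to the original estimation method: the auxiliary variable is hidden from the encoder. Flows already have this property, and we prove that without it the convergence results fail.

## 2 WHY IDENTIFIABILITY OF THE MODEL IS NOT ENOUGH

### 2.1 Conditional latent variable models

We observe $x\in\mathbb R^d$, continuous or discrete, and a label $u\in\{1,\dots,M\}$. A data distribution $P$ consists of the law $\mu$ of $x$ and the class probabilities $w(x)=(P(u\mid x))_{u\le M}$. We write $\pi_u=P(u)$.

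Given $u$, the latent vector $z\in\mathbb R^n$ has prior density $p_{\lambda_u}$, where

$$p_\lambda(z)=Q(z)\exp\big(\langle\lambda,T(z)\rangle-\Gamma(\lambda)\big),\qquad Q(z)=\prod_iQ_i(z_i).$$

Here $T(z)=(T_1(z_1),\dots,T_n(z_n))\in\mathbb R^K$, each $T_i$ has $k$ components, and $K=nk$. The parameter $\lambda$ ranges over the interior $\Omega$ of the set where $\Gamma$ is finite. This set is convex and $\Gamma$ is analytic on it. The $M\times K$ matrix $\Lambda$ with rows $\lambda_u$ is learned freely.

The *Gaussian prior* is the location-scale family $Q=1$, $T_i(z_i)=(z_i,z_i^2)$, for which $K=2n$.

### 2.2 Identifiability of the model vs identifiability of the optimum

Khemakhem et al. (2020) take $x=f(z)+\varepsilon$, with $f$ injective and a fixed noise law. Their *variability assumption* is that the differences $\lambda_u-\lambda_1$ span $\mathbb R^K$. Under regularity conditions, equality of distributions then gives $T\circ f^{-1}=A\,\tilde T\circ\tilde f^{-1}+c$ with $A$ invertible. Further conditions make $A$ a block permutation.

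We ask for these conclusions from a weaker premise: both models maximize the training objective for $P$, and $P$ need not be near the model class. With unlimited capacity a maximum need not be attained, so we ask the same of maximizing sequences.

Without an auxiliary variable this is impossible for unrestricted flows, whatever the data. Any flow can be composed with a map that preserves the prior, at no cost in likelihood (Hyvärinen and Pajunen, 1999).

## 3 A LEARNING PROBLEM WITH AN IDENTIFIABLE OPTIMUM

### 3.1 Definition of the objective

Let $\theta$ index the networks. We allow optional nuisance variables $z'$ with a standard Gaussian prior $p_0$. A *model* is either a VAE with encoder $q_\theta(z,z'\mid x)$ and decoder $p_\theta(x\mid z,z')$, or a flow $(z,z')=g_\theta(x)$ with $g_\theta$ a diffeomorphism. Its objective is

$$\mathcal L(\theta,\Lambda)=\mathbb E\big[r_\theta+\log p_{\lambda_u}(z)\big],\tag{1}$$

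$$r_\theta=\begin{cases}\log p_\theta(x\mid z,z')+\log p_0(z')-\log q_\theta(z,z'\mid x)&\text{for a VAE,}\\ \log p_0(z')+\log|\det\nabla g_\theta(x)|&\text{for a flow.}\end{cases}$$

Here $(x,u)\sim P$ and the latent variables are drawn from the encoder. So (1) is the evidence lower bound or the log-likelihood. We assume that $r_\theta$, $\log Q(z)$ and $T(z)$ are integrable. The *features* of the model are

$$\tau_\theta(x)=\mathbb E[T(z)\mid x].$$

Our first theorem uses only the following structure.

**Definition 1.** An *architecture* is an arbitrary nonempty set $\Theta$ with an objective

$$\mathcal L(\theta,\Lambda)=R(\theta,\Lambda)+\mathbb E\langle w(x),\ell(x)\rangle,\qquad \ell(x)=\Lambda\tau_\theta(x)+b(\theta,\Lambda).\tag{2}$$

Here $\Lambda$ ranges over an open set of $M\times K$ matrices, $\tau_\theta\in L^1(\mu;\mathbb R^K)$, and $R$ and $b$ are twice continuously differentiable in $\Lambda$. None of $R,b,\tau_\theta$ depends on $w$, and $\sup\mathcal L<\infty$ for every $w$. We call $\ell$ the *logits*.

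Objective (1) has this form with $b_u=-\Gamma(\lambda_u)$. It is at most $\log M-h(x)$ when $x$ has finite discrete or differential entropy $h(x)$. No regularity in $\theta$ is required. Thus any fixed networks, mean-field encoders, Bernoulli decoders, $\beta$-weighted bounds and penalties on $\theta$ are allowed.

A softmax classifier with a free last layer and square-integrable features is another example, with $R=-\mathbb E\log\sum_ue^{\ell_u(x)}$. This includes time-contrastive learning.

### 3.2 Almost every data distribution

There is no Lebesgue measure on distributions. In the spirit of prevalence (Hunt et al., 1992), we call a set negligible if a small random perturbation of *any* distribution misses it with probability one.

Let $H=\{v\in\mathbb R^M:\sum_uv_u=0\}$. Let $\psi_1,\psi_2,\dots$ enumerate the functions $\cos\langle\omega,x\rangle$ and $\sin\langle\omega,x\rangle$ with $\omega\in\mathbb Q^d$. Put $\phi_0=\epsilon_0$ and $\phi_j=\epsilon_j(\psi_j-\mathbb E_\mu\psi_j)$, where the constants $\epsilon_j>0$ satisfy $\sum_j(\sup|\phi_j|+\sup|\nabla\phi_j|)\le1/2$. Draw $\xi_0,\xi_1,\dots$ independently and uniformly from the open unit ball of $H$. For $\rho\in(0,1]$, let $P^\xi$ have marginal $\mu$ and class probabilities

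$$w^\xi(x)=(1-\rho)\,w(x)+\frac\rho M\Big(\mathbf 1+\sum_{j\ge0}\phi_j(x)\,\xi_j\Big).\tag{3}$$

**Definition 2.** A property holds for *almost every* distribution in a class if, for every $P$ in the class and every $\rho\in(0,1]$, it holds for $P^\xi$ with probability one.

The observations are untouched in (3), and only a fraction $\rho$ of the labels is redrawn. Our theorems can therefore also be read as guarantees for every data distribution after arbitrarily little random label noise.

### 3.3 Interpretation as optimal transport

Take the Gaussian prior. Call a Markov kernel $q(dz\mid x)$ *admissible* if $z$ has a density, finite entropy and finite second moments. Define

$$\mathcal F(q,\Lambda)=h(z)+\mathbb E\log p_{\lambda_u}(z)=h(z)+\mathbb E\langle\bar\lambda(x),T(z)\rangle-\sum_u\pi_u\Gamma(\lambda_u),\tag{4}$$

where $\bar\lambda(x)=\Lambda^\top w(x)=\mathbb E[\lambda_u\mid x]$.

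We show below that, with unlimited capacity, maximizing (1) amounts to maximizing (4). Once $\Lambda$ and the law of $z$ are fixed, only the middle term of (4) varies. Maximizing it is the optimal transport problem between $\bar\lambda(x)$ and $T(z)$. Stochastic encoders correspond to transport plans, and flows to transport maps. So the label supplies a transport cost which selects among the measure-preserving maps that an unconditional prior cannot distinguish. This mechanism does not require true sources.

## 4 IDENTIFIABILITY THEORY

This section states the results. Supplementary Material A and B prove them.

**Notations.** $\Pi$ is the orthogonal projection of $\mathbb R^M$ onto $H$, so variability means $\operatorname{rank}\Pi\Lambda=K$. Features are *collapsed* if $\tau(x)$ lies almost surely in an affine hyperplane. A *block permutation* is a $K\times K$ matrix made of $k\times k$ blocks, with one nonzero block in each block row and block column. Identities between functions of $x$ hold $\mu$-almost surely.

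### 4.1 General result

**Theorem 1.** *Fix any architecture and assume $M\ge K+1$. Then for almost every data distribution:*

*(a) the features of any two maximizers of $\mathcal L$ satisfy*

$$\tau(x)=A\tilde\tau(x)+c\tag{5}$$

*for an invertible matrix $A$ and a vector $c$;*

*(b) every maximizer whose features are not collapsed satisfies the variability assumption.*

The number $K+1=nk+1$ of label values is the one in Theorem 1 of Khemakhem et al. (2020). Their assumptions on the data, the noise, the decoder and the variability of the prior are all absent. Part (a) holds even under collapse. For classifiers, it gives the linear identifiability of Roeder et al. (2021), up to a shift, without assuming equal output distributions or their diversity condition.

### 4.2 Removing the linear indeterminacy

**Theorem 2.** *Fix an architecture with $\tau_\theta=\mathbb E[T(z)\mid x]$ and $b_u=-\Gamma(\lambda_u)$, as in (1). Assume that $k\ge2$, that each $T_i$ is analytic on $\mathbb R$, and that $1,T_{i,1},\dots,T_{i,k}$ are linearly independent. Then for almost every data distribution, the matrix $A$ in (5) is a block permutation for every pair of maximizers satisfying either of the following:*

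*(2.i) $M\ge K+1$, and in both models $z$ is a function of $x$ and has a density;*

*(2.ii) $M>(2K+1)(K+1)$, and the features of one model are not collapsed.*

*For the Gaussian prior, (5) is then the relation induced by $z_i=\alpha_i\tilde z_{i'}+\beta_i$, for a permutation $i\mapsto i'$ and constants $\alpha_i\ne0$, $\beta_i$.*

Case (2.i) covers all flows on data with a density. Case (2.ii) covers stochastic encoders. In particular, a Gaussian encoder with diagonal covariance is determined entirely, up to order, scale and shift of the components.

### 4.3 Existence and consistency of estimation

From now on the prior is Gaussian. Theorems 1 and 2 compare exact maximizers. For fixed networks with bounded weights, these exist and can be estimated from samples.

**Proposition 1.** *Consider objective (1) with all $\pi_u>0$. Assume that $\Theta$ is a compact metric space, that $z$ has a density for each $\theta$, and that $\mathbb E[r_\theta\mid x]$ and $\tau_\theta(x)$ are continuous in $\theta$ with an integrable envelope. Then maximizers exist. For i.i.d. samples, the $L^1(\mu)$ distance from the features of a sample maximizer to those of the set of population maximizers tends to zero almost surely.*

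We next remove all limits on capacity. Let $\mathcal L^*(P)$ be the supremum of (1) over all models.

**Proposition 2.** *If $x$ has a density and finite entropy, then $\mathcal L^*(P)=\sup\mathcal F-h(x)$. For $d\ge\max(n,2)$, the supremum is unchanged if we use only*

*(a) flows, provided the density of $x$ is smooth and positive; or*

*(b) VAEs with decoder $x=f(z,z')+\sigma\varepsilon$, where $f$ is a diffeomorphism, $\varepsilon$ is standard Gaussian and $\sigma>0$ is learned, provided $\mathbb E|x|^2<\infty$.*

We *standardize* a model by shifting and rescaling each $z_i$ so that the prior of class 1 is $\mathcal N(0,I)$. This does not change the objective.

**Theorem 3.** *Assume the following:*

*(3.i) $M\ge2n+1$ and $d\ge2n$;*

*(3.ii) $x$ has a density and finite entropy, and $w$ is locally Lipschitz.*

*Then for almost every such $P$ there is a measurable map $g^*:\mathbb R^d\to\mathbb R^n$ such that, for every sequence of standardized models whose objectives tend to $\mathcal L^*(P)$,*

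$$\min_S\ \mathbb E\,|z_m-S\,g^*(x)|^2\longrightarrow0,$$

*where $S$ ranges over signed permutation matrices. Moreover, there are a prior $\Lambda^*$ satisfying the variability assumption and a convex function $\Psi$ such that*

$$T(g^*(x))=\nabla\Psi\Big(\sum_uP(u\mid x)\,\lambda^*_u\Big).\tag{6}$$

The sequence may mix flows and VAEs, with no bound on their size or smoothness. In particular, the mean correlation coefficient between two runs tends to one as both approach the optimal value. Equation (6) also shows that the limiting latent variables depend on $x$ only through the Bayes classifier.

The next theorem connects the optimum to true sources.

**Theorem 4.** *Assume the following:*

*(4.i) Under $P$, all $\pi_u>0$ and $x=f(s,s')$, where $f$ is a diffeomorphism of $\mathbb R^d$, $s\mid u\sim p_{\lambda^*_u}$, and $s'$ is independent of $(s,u)$.*

*(4.ii) $\Lambda^*$ is standardized and satisfies the variability assumption.*

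*(4.iii) $P_m\to P$ in total variation, and under each $P_m$, $x$ has a density and finite entropy.*

*Let $s(x)$ be the first $n$ coordinates of $f^{-1}(x)$. For any standardized models whose objectives under $P_m$ are $\mathcal L^*(P_m)-o(1)$, there are signed permutations $S_m$ such that $z_m-S_m\,s(x)\to0$ in probability.*

The distributions $P_m$ may involve observation noise, dependent or non-Gaussian sources, outliers, or a direct effect of $u$ on the mixing. The case $d=n$ is included.

### 4.4 The two restrictions are needed

First, "almost every" cannot be replaced by "every".

**Proposition 3.** *Let $d=M\ge2n+2$, let $u$ be uniform, and let $x\mid u\sim\mathcal N(e_u,I)$, where $e_u$ is the $u$-th basis vector. Then (3.i) and (3.ii) hold, but no map $g^*$ has the convergence property of Theorem 3.*

Second, suppose that the encoder sees $u$, as in the original iVAE. With the exact posterior as encoder, the objective is the log-likelihood. Maximizing sequences can then lose the sources even for data from the model.

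**Proposition 4.** *Let $d=n\ge2$ and $M\ge2n+1$. Let $x=f(s)+\sigma\varepsilon$, with $s\mid u\sim p_{\lambda_u^*}$, $f$ a diffeomorphism, $\sigma>0$ and $\mathbb E|x|^2<\infty$. There are models $p_m$ of the same form, with the same $\sigma$ and with priors satisfying the variability assumption, such that for every $u$:*

*(a) $\mathrm{KL}\big(P(x\mid u)\,\|\,p_m(x\mid u)\big)\to0$;*

*(b) a sample from $p_m(z\mid x,u)$, centred and scaled by the prior of class $u$, is asymptotically independent of $s$ given $u$.*

This does not contradict the identifiability theorem of Khemakhem et al. (2020). It shows that their consistency result (their Theorem 4) does not extend to approximate maximizers without restrictions on the model class.

## 5 CONCLUSION

An auxiliary variable makes the optimal latent variables unique for almost every data distribution, whether or not a nonlinear ICA model generated the data. With unlimited capacity they are given by an optimal transport map, and near a nonlinear ICA model they approximate its sources.

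Our results concern global optimization and finitely many label values, and they give no rates. The quadratic bound in (2.ii) is probably not sharp. For fixed networks whose encoder sees the label, the question remains open. Finally, far from any generative model, uniqueness means that the latent variables are reproducible. It does not give them a causal meaning.

---

# Supplementary Material

## A LEMMAS

"Null" means of Lebesgue measure zero. Matrices carry the Frobenius inner product.

### A.1 Null sets and exponential families

**Lemma 1.** *Let $V$ be a real function on an open subset of $\mathbb R^p$, and let $Z\subset\mathbb R^p$ be null. Let $G$ be the set of points $X$ where $V$ is differentiable and, for some $\epsilon>0$ and all small $\delta$,*

$$V(X+\delta)\ge V(X)+\langle\nabla V(X),\delta\rangle+\epsilon|\delta|^2.\tag{7}$$

*Then $\{X\in G:\nabla V(X)\in Z\}$ is null.*

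*Proof.* Write $G$ as a countable union of pieces such that, for some $m$, the piece has diameter at most $1/m$ and (7) holds on it with $\epsilon=1/m$ for all $|\delta|\le1/m$. For $X,X'$ in one piece, adding the two inequalities gives

$$\langle\nabla V(X)-\nabla V(X'),X-X'\rangle\ge\tfrac2m|X-X'|^2.$$

So $\nabla V$ has a Lipschitz inverse on each piece. Lipschitz maps between subsets of $\mathbb R^p$ send null sets to null sets. ∎

**Lemma 2.** *Consider the functions*

$$F(y)=\Gamma(\tilde L(y))-\Gamma(L(y))+a(y),$$

*where $L,\tilde L:\mathbb R^K\to\mathbb R^K$ and $a:\mathbb R^K\to\mathbb R$ are affine, each defined on $L^{-1}(\Omega)\cap\tilde L^{-1}(\Omega)$. Assume $M>(2K+1)(K+1)$. For almost every $M\times K$ matrix with columns in $H$, every such $F$ that is defined and vanishes at all rows of the matrix is identically zero.*

*Proof.* We follow the dimension count of Sontag (2002). The family has a parameter $\eta\in\mathbb R^p$ with $p=(2K+1)(K+1)$. It is analytic in $(\eta,y)$ on an open set, and each $F_\eta$ has a convex domain.

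Suppose $F_\eta\not\equiv0$ vanishes at $y_1,\dots,y_M$. Each zero has finite order, so there are multi-indices $\beta_u$ with

$$\partial^{\beta_u}F_\eta(y_u)=0,\qquad\nabla\partial^{\beta_u}F_\eta(y_u)\ne0\qquad(u=1,\dots,M).$$

For fixed multi-indices, these conditions define a manifold of points $(\eta,y_1,\dots,y_M)$ of dimension $p+M(K-1)<MK$. Its projection to $\mathbb R^{MK}$ is null. Taking a countable union, the set of bad tuples $(y_u)$ is null.

This set is invariant under a common translation of the $y_u$. Hence its intersection with the subspace $\sum_uy_u=0$ is null in that subspace. ∎

**Lemma 3.** *Let $T$ be as in Theorem 2. Suppose that $z$ and $\tilde z$ have densities, and that $T(z)$ has the same law as $AT(\tilde z)+c$ with $A$ invertible. Then $A$ is a block permutation. For the Gaussian prior, $AT(y)+c=T(v(y))$ for all $y$, where $v_i(y)=\alpha_iy_{i'}+\beta_i$.*

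*Proof.* If $T_i'$ and $T_i''$ were everywhere dependent, an arc of $T_i$ would lie on a line. By analyticity this contradicts the independence assumption, since $k\ge2$. So the open set $G\subset\mathbb R^n$ where they are independent for all $i$ has full measure.

Cover $G$ by countably many open boxes $U\subset G$ such that, for each $i$, some component $T_{i,j_i}$ has nonvanishing derivative on the $i$-th side. For one of these boxes, the set $E=\{y:AT(y)+c\in T(U)\}$ has positive measure. Inverting the components $T_{i,j_i}$ defines an analytic map $v$ into $U$, on an open set containing $E$, such that

$$T(v(y))=AT(y)+c\tag{8}$$

on $E$. By analyticity, (8) holds on an open box, which we may take inside $G$.

We finish as in Theorem 2 of Khemakhem et al. (2020). For $s\ne t$, applying $\partial_s\partial_t$ to (8) gives

$$T_i''(v_i)\,\partial_sv_i\,\partial_tv_i+T_i'(v_i)\,\partial_s\partial_tv_i=0,$$

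so $\partial_sv_i\,\partial_tv_i=0$. The Jacobian of $v$ is invertible by (8). Thus, on a smaller box, $v_i$ depends only on $y_{i'}$ for a permutation $i\mapsto i'$. For $s\ne i'$, the block $A_{is}$ satisfies $A_{is}T_s'=0$ on an interval, so $A_{is}=0$.

In the Gaussian case, (8) says that both $v_i$ and $v_i^2$ are polynomials of degree at most two. So $v_i$ is affine, and (8) extends to all $y$ as a polynomial identity. ∎

### A.2 The transport problem

In this subsection the prior is Gaussian. Let $\nu$ be the law of $z$ and $\nu_u$ its law given $u$. Put $\bar p=M^{-1}\sum_up_{\lambda_u}$ and $c_u=\log(M\bar p/p_{\lambda_u})\ge0$. Rearranging (4) gives

$$\mathcal F=I(z;u)-\sum_u\pi_u\,\mathrm{KL}(\nu_u\|p_{\lambda_u}),\tag{9}$$

$$\log M-\mathcal F=\mathrm{KL}(\nu\|\bar p)+\mathbb E\,c_u(z).\tag{10}$$

Thus $\sup\mathcal F\le\log M$. Also $\sup\mathcal F\ge0$, as seen by taking equal priors and drawing $z$ from them independently of $x$. Standardizing does not change $\mathcal F$.

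**Lemma 4.** *Let $(x,z_m)\to(x,z)$ in law, with the law of $x$ fixed. Then $\mathbb E[a(x)\beta(z_m)]\to\mathbb E[a(x)\beta(z)]$ for bounded measurable $a$ and bounded continuous $\beta$. If the law of $z_m$ is also fixed, $\beta$ may be any integrable function. If $z=g(x)$, then $z_m-g(x)\to0$ in probability.*

*Proof.* Approximate $a$ and $\beta$ in $L^1$, and $g$ in probability, by bounded continuous functions. The errors are uniform in $m$ because the relevant marginals are fixed. ∎

**Lemma 5.** *Let $P_m\to P$ in total variation.*

*(a) $\liminf_m\sup\mathcal F_{P_m}\ge\sup\mathcal F_P$.*

*(b) Suppose all $w_u>0$ almost surely under $P$. Let $(q_m,\Lambda_m)$ be standardized, with $\mathcal F_{P_m}(q_m,\Lambda_m)=\sup\mathcal F_{P_m}-o(1)$. Along a subsequence, $\Lambda_m\to\Lambda$ and $\mu\otimes q_m\to\mu\otimes q$ weakly, where $(q,\Lambda)$ maximizes $\mathcal F_P$. If $P_m=P$, then also $\mathbb E|z_m|^2\to\mathbb E|z|^2$.*

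*Proof.* (a) Fix $(q,\Lambda)$. Couple $x_m\sim\mu_m$ and $x\sim\mu$ so that they differ with probability $o(1)$, and draw $z$ from $q(\cdot\mid x)$. Use the law of $z$ given $x_m$ as a kernel for $P_m$. The law of $z$ is unchanged, and $w^m(x_m)-w(x)$ is bounded and tends to zero in probability. Since $T(z)$ is integrable, the value of (4) converges to $\mathcal F_P(q,\Lambda)$.

(b) *Compactness.* By (9), the divergences $\mathrm{KL}(\nu_{m,u}\|p_{\lambda_{m,u}})$ are bounded. We use the standard inequality

$$\nu(E)\log\frac1{p(E)}\le\mathrm{KL}(\nu\|p)+\log2.\tag{11}$$

The laws $P(\cdot\mid u)$ are mutually absolutely continuous, so their total variation distances are below one. For large $m$, the distances between the $P_m(\cdot\mid u)$ are therefore bounded away from one. The same holds for the $\nu_{m,u}$, because the same kernel is applied in every class.

Suppose that $\lambda_{m,u}$ leaves every compact subset of $\Omega$ along a subsequence. Along a further subsequence, some variance tends to $0$ or $\infty$, or the variances stay bounded and some mean diverges. In each case there are sets $E_m$ whose probability tends to one under $p_{\lambda_{m,u}}$ and to zero under $p_{\lambda_{m,1}}=\mathcal N(0,I)$. By (11), $\nu_{m,u}(E_m)\to1$ and $\nu_{m,1}(E_m)\to0$, a contradiction. So the $\Lambda_m$ stay in a compact set, and (11) shows that the laws of $z_m$ are tight.

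*The limit is a maximizer.* The laws $P_m\otimes q_m$ and $P\otimes q_m$ of $(x,u,z)$ differ by $o(1)$ in total variation. Extract a subsequence with $\Lambda_m\to\Lambda$ and $\mu\otimes q_m\to\mu\otimes q$. By Lemma 4, $P_m\otimes q_m\to P\otimes q$.

Both terms on the right of (10) are lower semicontinuous along this sequence. For the first, this is joint lower semicontinuity of relative entropy. For the second, $c_u$ is nonnegative and continuous in $(z,\Lambda)$. In particular $\mathrm{KL}(\nu\|\bar p)<\infty$, which makes $q$ admissible because $\bar p$ is a finite Gaussian mixture. With (a), it follows that $(q,\Lambda)$ is a maximizer and that the values of $\mathcal F$ converge to its value.

*Second moments.* Choose $\epsilon>0$ such that $-\log p_{\lambda_{m,u}}(z)-2\epsilon|z|^2$ is bounded below uniformly. Write

$$-\mathcal F=\big[\epsilon\,\mathbb E|z|^2-h(z)\big]+\epsilon\,\mathbb E|z|^2+\mathbb E\big[-\log p_{\lambda_u}(z)-2\epsilon|z|^2\big].$$

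Up to a constant, the first term is a relative entropy with respect to a Gaussian. So all three terms are lower semicontinuous. Their sum converges to its value at the limit, hence each term does. ∎

**Lemma 6.** *Assume (3.i) and (3.ii). For almost every $\xi$, the vector $B\Pi w^\xi(x)$ has a density simultaneously for all linear surjections $B:H\to\mathbb R^K$.*

*Proof.* The map $w^\xi$ is locally Lipschitz, and its Jacobian takes values in $H^d$. Fix $N>K(M-1)$. Call $(W_1,\dots,W_N)\in(H^d)^N$ bad if some surjection $B$ has $\operatorname{rank}BW_i<K$ for all $i$. Since $d\ge K$, for fixed $B$ each of these $N$ conditions has codimension at least one. As $B$ has $K(M-1)$ parameters, the bad tuples form a semialgebraic set of positive codimension, which is null.

Let $x_1,\dots,x_N$ be distinct points where $w$ is differentiable. The vectors $(\nabla\phi_j(x_1),\dots,\nabla\phi_j(x_N))$ span $\mathbb R^{Nd}$. Indeed, a vector $(v_i)$ orthogonal to all of them gives a distribution $\sum_iv_i\cdot\nabla\delta_{x_i}$ with zero Fourier transform, so all $v_i=0$. The tuple $(\nabla w^\xi(x_i))_i$ is therefore a surjective affine function of finitely many $\xi_j$ when the others are fixed. It is bad with probability zero.

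By Fubini's theorem, for almost every $\xi$, the tuple of Jacobians is good at $\mu^{\otimes N}$-almost every $(x_1,\dots,x_N)$. Fix such a $\xi$ and any $B$. If the set $\{x:\operatorname{rank}B\nabla w^\xi(x)<K\}$ had positive $\mu$-measure, its $N$-th power would contradict this. So the Jacobian of $B\Pi w^\xi$ is surjective $\mu$-almost everywhere. Since $\mu$ has a density, the coarea formula shows that its image has one too. ∎

## B PROOFS

### B.1 Proof of Theorem 1

#### B.1.1 Main steps of the proof

We study the optimal value as a convex function of $\xi$. Its gradient determines the centred logits, so these are almost surely unique. Refitting $\Lambda$ makes the value grow quadratically in every direction seen by the features. By Lemma 1, the gradient then avoids any prescribed null set. Applied to matrices of deficient rank, this shows that the logits determine the features.

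#### B.1.2 Proof

**Step I.** Fix $P$ and $\rho$, and put $\kappa=\rho/M$. By (2) and (3), the objective under $P^\xi$ is

$$\mathcal L^\xi(\theta,\Lambda)=\mathcal L^0(\theta,\Lambda)+\kappa\sum_{j\ge0}\big\langle\xi_j,\mathbb E[\phi_j\,\Pi\ell]\big\rangle.\tag{12}$$

This is affine in $\xi$ and continuous in the product topology. Hence $V(\xi)=\sup\mathcal L^\xi$ is finite, convex and Borel. A convex function of finitely many variables is differentiable almost everywhere. By Fubini's theorem, at almost every $\xi$, $V$ is differentiable in every finite block $\xi_J=(\xi_j)_{j\in J}$. The events used here and in Step II are Borel, because $V$ is continuous in each block and the conditions can be tested on countably many increments.

At such a $\xi$, the affine function (12) of any maximizer touches $V$ from below. Therefore

$$\nabla_{\xi_j}V(\xi)=\kappa\,\mathbb E[\phi_j\,\Pi\ell]\qquad\text{for all }j\ge0.\tag{13}$$

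By uniqueness of Fourier transforms, an integrable function orthogonal to all $\phi_j$ is zero. So all maximizers have the same centred logits $\Pi\ell$.

**Step II.** Let $(\theta,\Lambda)$ be a maximizer. For finite $J\subset\{1,2,\dots\}$, let $C_J$ be the $K\times|J|$ matrix with columns $C_j=\mathbb E[\phi_j\tau_\theta]$. These $\phi_j$ are centred, so (13) reads

$$\nabla_{\xi_J}V(\xi)=\kappa\,\Pi\Lambda C_J.$$

Suppose that the columns of $C_J$ are independent. The function $\mathcal L^\xi(\theta,\cdot)$ is $C^2$ and has an interior maximum at $\Lambda$. So for some $\gamma>0$ and all small $\Delta$,

$$\mathcal L^\xi(\theta,\Lambda+\Delta)\ge V(\xi)-\gamma|\Delta|^2.$$

Move $\xi_J$ by a small $\delta\in H^J$. Keep $\theta$ and take $\Delta=\frac\kappa{2\gamma}\,\delta C_J^\top$. By (12),

$$\begin{aligned}V(\xi+\delta)&\ge\mathcal L^\xi(\theta,\Lambda+\Delta)+\kappa\langle\delta,(\Lambda+\Delta)C_J\rangle\\&\ge V(\xi)+\kappa\langle\delta,\Pi\Lambda C_J\rangle+\frac{\kappa^2}{4\gamma}\,|\delta C_J^\top|^2.\end{aligned}$$

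Since $C_J$ has independent columns, $V$ satisfies (7) in the block $\xi_J$.

Now prescribe a null set $Z_J\subset H^J$ for each $J$, enlarged if necessary to a Borel null set. By Lemma 1 and Fubini's theorem, it has probability zero that, for some $J$, (7) holds in the block $\xi_J$ with gradient in $\kappa Z_J$. This event is defined by $V$ alone. Hence, for almost every $\xi$ and *simultaneously for all maximizers*,

$$C_J\text{ has independent columns}\quad\Longrightarrow\quad\Pi\Lambda C_J\notin Z_J.\tag{14}$$

**Step III.** For $|J|\le K$, take $Z_J$ to be the matrices of rank less than $|J|$. This set is null because $\dim H=M-1\ge K$.

For a maximizer, let $W$ be the smallest linear subspace containing $\tau-\mathbb E\tau$ almost surely. A vector $v$ is orthogonal to all $C_j$, $j\ge1$, exactly when $\langle v,\tau\rangle$ is constant. So the $C_j$ span $W$. If $W\ne0$, choose $J$ such that the columns of $C_J$ are a basis of $W$. Then (14) shows that $\Pi\Lambda$ is injective on $W$, and this is trivial if $W=0$. When $W=\mathbb R^K$, we obtain (b).

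For two maximizers, Step I gives

$$\Pi\Lambda(\tau-\mathbb E\tau)=\Pi\tilde\Lambda(\tilde\tau-\mathbb E\tilde\tau).$$

So $\Pi\Lambda|_W$ and $\Pi\tilde\Lambda|_{\tilde W}$ are isomorphisms onto the same subspace. They define an isomorphism $\tilde W\to W$ that takes $\tilde\tau-\mathbb E\tilde\tau$ to $\tau-\mathbb E\tau$. Extending it to an invertible matrix proves (a). ∎

### B.2 Proof of Theorem 2

#### B.2.1 Main steps of the proof

Under (2.i), equation (5) reads $T(z)=AT(\tilde z)+c$, and Lemma 3 applies directly. Under (2.ii), the features need not lie on the surface $T(\mathbb R^n)$. We show instead that the affine map carries one fitted prior to the other.

#### B.2.2 Proof under (2.ii)

**Step I.** For $|J|=K$, add to $Z_J$ the exceptional set of Lemma 2. By (5), neither model is collapsed and $C_J=A\tilde C_J$. Choose $J$ with $C_J$ invertible. The matrix $Y=\Pi\Lambda C_J=\Pi\tilde\Lambda\tilde C_J$ lies outside $Z_J$ by (14). Its rows satisfy

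$$\lambda_u=L(y_u),\qquad\tilde\lambda_u=\tilde L(y_u),$$

where $L$ and $\tilde L$ are affine with linear parts $C_J^{-\top}$ and $A^\top C_J^{-\top}$. In particular, $\tilde\lambda_u-A^\top\lambda_u$ does not depend on $u$.

**Step II.** Since $\Pi\,\mathbb E\ell=\Pi\,\mathbb E\tilde\ell$ and $\mathbb E\tau=A\,\mathbb E\tilde\tau+c$, the number

$$a_0=\Gamma(\tilde\lambda_u)-\Gamma(\lambda_u)+\langle\lambda_u,c\rangle$$

does not depend on $u$. So $\Gamma(\tilde L(y))-\Gamma(L(y))+\langle L(y),c\rangle-a_0$ vanishes at every row of $Y$. By Lemma 2 it vanishes identically. Evaluating near $y_1$ gives, for all small $t$,

$$\Gamma(\lambda_1+t)-\Gamma(\lambda_1)=\langle t,c\rangle+\Gamma(\tilde\lambda_1+A^\top t)-\Gamma(\tilde\lambda_1).$$

The two sides are the cumulant generating functions of $T(z)$ and $AT(\tilde z)+c$, for $z\sim p_{\lambda_1}$ and $\tilde z\sim p_{\tilde\lambda_1}$. These vectors therefore have the same law, and Lemma 3 concludes. ∎

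### B.3 Proof of Proposition 1

The optimal prior matches the mean and variance of each $z_i$ in each class. Substituting it leaves

$$\mathbb E\,r_\theta-\tfrac12\sum_{u,i}\pi_u\log\operatorname{Var}_\theta(z_i\mid u)+\text{const}.$$

The variances are functions of $\mathbb E[\tau_\theta\mid u]$. They are continuous and positive on $\Theta$, hence bounded away from zero. So the displayed function is continuous and attains its maximum.

By the uniform law of large numbers, its sample version converges uniformly, almost surely. Every limit point of sample maximizers is then a population maximizer. Finally, $\theta\mapsto\tau_\theta$ is continuous into $L^1(\mu)$ by dominated convergence. ∎

### B.4 Proof of Proposition 2

**Step I.** Write $\mu(x)$ and $\nu(z)$ for the densities. For any model,

$$\mathbb E\big[e^{r_\theta}\,\nu(z)/\mu(x)\big]\le1.$$

For a VAE, the left side is at most $\int p_\theta(x\mid z,z')p_0(z')\nu(z)=1$. For a flow, change variables. Jensen's inequality gives $\mathbb Er_\theta\le h(z)-h(x)$. Here $h(z)<\infty$ because $z$ has finite second moments, and the inequality shows that $h(z)>-\infty$. So the kernel $q$ of $z$ given $x$ is admissible, and

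$$\mathcal L(\theta,\Lambda)\le\mathcal F(q,\Lambda)-h(x).\tag{15}$$

**Step II.** Given an admissible $q$, let $q^\sigma$ be the kernel of $z+\sigma\varepsilon$, with marginal density $\nu^\sigma$. Adding independent noise does not decrease entropy, so $\liminf_{\sigma\to0}\mathcal F(q^\sigma,\Lambda)\ge\mathcal F(q,\Lambda)$. The VAE with encoder $q^\sigma$ and decoder $\mu(x)q^\sigma(z\mid x)/\nu^\sigma(z)$ has equality in (15). This proves the formula for $\mathcal L^*$.

**Step III.** For (a) we use two published facts.

- Two smooth positive volume forms of equal finite mass on a connected, oriented, noncompact manifold are related by a diffeomorphism (Greene and Shiohama, 1979).
- For $d\ge2$, every coupling of the uniform measure on the $d$-cube with itself is a weak limit of couplings given by volume-preserving diffeomorphisms (Brenier and Gangbo, 2003).

By the first fact, both $\mu$ and $\nu^\sigma\otimes p_0$ can be carried to the uniform measure on the open cube. By the second, there are diffeomorphisms $g_m$ sending $\mu$ to $\nu^\sigma\otimes p_0$ such that the law of $(x,g_m(x))$ tends to $\mu\otimes q^\sigma\otimes p_0$. Each $g_m$ has equality in (15), by the change of variables formula. By Lemma 4, their objectives tend to $\mathcal F(q^\sigma,\Lambda)-h(x)$.

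**Step IV.** For (b), use the encoder $(z,z')=f^{-1}(x+\sigma\varepsilon)$. The Gaussian factors of the encoder and decoder cancel in $r_\theta$. The objective is thus that of the flow $f^{-1}$ under the law $P_\sigma$ of $(x+\sigma\varepsilon,u)$. By (a), its supremum is $\sup\mathcal F_{P_\sigma}-h(x+\sigma\varepsilon)$.

As $\sigma\to0$, $P_\sigma\to P$ in total variation. Also $\limsup h(x+\sigma\varepsilon)\le h(x)$, since entropy is upper semicontinuous under weak convergence with converging second moments. Lemma 5(a) concludes. ∎

### B.5 Proof of Theorem 3

#### B.5.1 Main steps of the proof

The admissible kernels with objective $\mathcal F$ form an architecture, with $R=h(z)$. We use Theorem 1 to show that every optimal prior has full rank. Optimal transport then makes every optimal kernel deterministic, and Theorem 2 makes it unique. Lemma 5 turns uniqueness into convergence.

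#### B.5.2 Proof

Fix $\xi$ for which Lemma 6 holds, and for which Theorems 1 and 2 hold for this architecture. Write $w$ for $w^\xi$. Its entries are at least $\rho/(2M)$, so maximizers exist by Lemma 5(b). Let $(q,\Lambda)$ be any maximizer. By (4), $\mathcal F$ depends on $q$ only through the joint law of $(\bar\lambda(x),z)$. Note that $\bar\lambda(x)$ equals $(\Pi\Lambda)^\top\Pi w(x)$ plus a constant.

**Step I.** Suppose $\Pi\Lambda$ has rank $r<K$. Then $\bar\lambda(x)$ determines, and is determined by, $r$ linearly independent linear forms of $\Pi w(x)$. Add one more linearly independent form. By Lemma 6, the $r+1$ forms have a joint density. The conditional distribution function of the last form given the others yields a uniform variable $U(x)$ independent of $\bar\lambda(x)$.

Any conditional law can be sampled from a uniform variable. So there is a measurable $G$ such that $(\bar\lambda,G(\bar\lambda,U))$ has the law of $(\bar\lambda,z)$. The deterministic kernel $x\mapsto G(\bar\lambda(x),U(x))$, with the same $\Lambda$, is then also a maximizer. Its features are not collapsed, because they equal $T$ of a vector with a density. Theorem 1(b) gives $r=K$, a contradiction.

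**Step II.** Thus $\Pi\Lambda$ has rank $K$, and $\bar\lambda(x)$ has a density by Lemma 6. Every coupling of the laws of $\bar\lambda(x)$ and $T(z)$ is realized by a kernel with the same law of $z$, since $T$ is injective. So our coupling maximizes $\mathbb E\langle\bar\lambda,T\rangle$ among all couplings.

We apply the theorem of Brenier (1991) in the following form. If one marginal is bounded and the other has a finite first moment, an optimal coupling is concentrated on a cyclically monotone set (Villani, 2009, Theorem 5.10). Such a set lies in the subdifferential of a convex function $\Psi$, which has at most one element at almost every point (Rockafellar, 1970, Theorems 24.8 and 25.5).

Hence $T(z)=\nabla\Psi(\bar\lambda(x))$. This is (6), and it shows that $z$ is a function of $x$.

**Step III.** All maximizers now satisfy (2.i). So any two are related by a permutation and componentwise affine maps. For a standardized maximizer, optimality in $\lambda_1$ implies that each $z_i$ has mean zero and variance one given $u=1$. Any two standardized maximizers therefore differ by a signed permutation. Let $g^*$ be the encoder of one of them.

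If standardized models have objectives tending to $\mathcal L^*$, their values of $\mathcal F$ tend to $\sup\mathcal F$, by (15) and Proposition 2. By Lemmas 5 and 4, every subsequence has a further subsequence along which $z_m\to Sg^*(x)$ in probability for some $S$, with converging second moments. This implies convergence in $L^2$, and the theorem follows. ∎

### B.6 Proof of Theorem 4

By (9) and the data processing inequality, $\mathcal F_P\le I(x;u)$. Equality holds for $z=s(x)$ and $\Lambda=\Lambda^*$. So every maximizer has $\nu_u=p_{\lambda_u}$ and $I(z;u)=I(x;u)$. Since $z$ is independent of $u$ given $x$, the second equality gives

$$P(u\mid z)=P(u\mid x,z)=P(u\mid x).$$

By Bayes' rule, $\Pi\Lambda T(z)-\Pi\Lambda^*T(s)$ is constant. By (4.ii), $T(s)=AT(z)+c$. The matrix $A$ is invertible because $T(s)$ lies in no hyperplane. By Lemma 3, $z$ and $s$ differ by a permutation and componentwise affine maps. For a standardized maximizer both are $\mathcal N(0,I)$ given $u=1$, so $z=S\,s(x)$ for a signed permutation $S$.

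By (15) and Proposition 2, the given models are asymptotically optimal for $\mathcal F_{P_m}$. The class probabilities of $P$ are positive, so Lemmas 5 and 4 apply to every subsequence. They give

$$\min_S\ \mathbb E\min\big(1,|z_m-S\,s(x)|\big)\to0$$

for $x\sim\mu$. The same holds for $x\sim\mu_m$ by convergence in total variation. ∎

### B.7 Proof of Proposition 3

The assumptions are immediate, and $\mathcal F$ has a maximizer by Lemma 5. Suppose that $g^*$ exists. By Step II of B.4, every standardized maximizer is an $L^2$ limit of VAEs whose objectives tend to $\mathcal L^*$. It therefore equals $Sg^*$ for some $S$.

Let $N$ be the matrix with rows $\mathbb E[T(z)\mid u]$. The column space of $\Pi N$ is then the same for all maximizers. The distribution is invariant under permuting labels and coordinates together, so this subspace of $H$ is invariant under all permutations. Its dimension is at most $2n<M-1$. The permutation action on $H$ is irreducible, so the subspace is zero.

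All classes thus have the same moments of $T(z)$, and hence the same optimal prior. This gives $\mathcal F=-\mathrm{KL}(\nu\|p_{\lambda_1})\le0$. But by (9), $z=(x_1,\dots,x_n)$ achieves $\mathcal F=I(z;u)>0$, a contradiction. ∎

### B.8 Proof of Proposition 4

**Step I.** Let $y,y'$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\Phi$ be the Gaussian distribution function. Applying $t\mapsto\Phi^{-1}(mt\bmod1)$ to each coordinate of $y$ gives a vector that converges to $y'$ in law, jointly with $y$. Discretizing it, we obtain functions $v_m$ such that

- $(y,v_m(y))\to(y,y')$ in law, and
- $v_m$ takes constant values $v_{m,l}$ on finitely many disjoint closed cubes $E_{m,l}$, whose total probability tends to one.

Write the true prior of class $u$ as the law of $a_u^*(y)$, with $a_u^*$ componentwise affine. Choose new priors, the laws of $a_{m,u}(y)$, with means so far apart that all the boxes $a_{m,u}(E_{m,l})$ are disjoint. Since $M\ge2n+1$, a small perturbation of these priors ensures variability and keeps the boxes disjoint.

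There is a diffeomorphism $\chi_m$ of $\mathbb R^n$ that sends each box $a_{m,u}(E_{m,l})$ into the open ball of radius $1/m$ around $a_u^*(v_{m,l})$. Indeed, for $n\ge2$ some diffeomorphism sends the centres of the boxes to distinct points of these balls. We precede it by a strong enough contraction of each box towards its centre, supported in disjoint neighbourhoods. The new decoder is $f\circ\chi_m$.

**Step II.** Fix $u$ and write $z=a_{m,u}(y)$. By construction, $(y,\chi_m(z))\to(y,a_u^*(y'))$ in law. Hence the density

$$p_m(x\mid u)=\mathbb E\,\mathcal N\big(x;f(\chi_m(z)),\sigma^2I\big)$$

converges pointwise to the true one. It is bounded above by a constant. By tightness it is bounded below by $c_1\exp(-(|x|+c_2)^2/2\sigma^2)$, with constants independent of $m$. Since $\mathbb E|x|^2<\infty$, dominated convergence proves (a).

Under the model, $(x,y)$ converges in law to an independent pair. By (a) and Pinsker's inequality, this remains true when $x$ is drawn from the data and $y$ from the model's posterior. In that experiment $y$ is independent of $s$ given $(x,u)$. Applying Lemma 4 to $a(x)=\mathbb E[\alpha(s)\mid x,u]$, for bounded continuous $\alpha$, proves (b). ∎

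## C REMARKS ON PREVIOUS WORK

### C.1 Previous work on generic uniqueness

Obtaining uniqueness of an optimizer from differentiability of the optimal value is classical; see Mañé (1996), and Cox (2020) for almost sure uniqueness in statistics. Step I of B.1 is this argument, and it yields only the logits. Equal logits leave free any feature direction that $\Pi\Lambda$ annihilates. This is why Roeder et al. (2021) assume diversity, and why Marconato et al. (2025), who drop it, identify a subspace of the features.

The new ingredient is (14), which shows that an optimum almost surely has no such direction. Lemma 1 is an elementary contact-set argument of the kind used in the Alexandrov–Bakelman–Pucci estimate.

### C.2 Previous work on transport and on the encoder

The combination of entropy and maximal correlation in (4) appears in the variational treatment by Santambrogio (2016) of the moment measures of Cordero-Erausquin and Klartag (2015). That problem corresponds to $T(z)=z$ and a fixed $\Lambda$. Rewriting the variational bound through the aggregated posterior follows Hoffman and Johnson (2016). Wang et al. (2021) and Xi and Bloem-Reddy (2023) obtain identifiability by building transport maps into the decoder. In Theorem 3, the transport map is a consequence of the unconstrained objective.

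Flows with label-dependent Gaussian priors and additional unmodulated coordinates were studied by Sorrenson et al. (2020) under a true model. Kim et al. (2023) observed that the iVAE posterior can collapse to the conditional prior. Nielsen et al. (2025) showed that classifiers close in relative entropy can have dissimilar features. Proposition 4 exhibits a related failure with exact posteriors, fixed noise, diffeomorphic decoders and data generated by the model.
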